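# A Distribution-Free Chi-Squared Tail Bound for Sample Cross-Covariances under Independence, with Applications to PheWAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Cai, Liao and Liu (2019) test the columns of the cross-covariance matrix between $d$ markers and $p$ phenotypes by referring Hotelling-type statistics to $\chi^2_d$. Their theory needs high moments and $p$ polynomial in the sample size $n$. We ask whether some normalization makes the chi-squared tail safe for *all* marginal distributions when a null phenotype is independent of the markers. One does: one third of the sandwich estimator plus two thirds of the product of the marginal covariances.

For fixed $d$, every $n$ and every data set, the permutation tail of the resulting statistic at $t$ is at most $(1+C_dt^{-1/8})\mathbb P(\chi_d^2\ge t)$. No other convex combination of the two estimators has this property. For bounded sample kurtoses and $t\to\infty$, the ratio of the two tails tends to one if and only if $t=o(\sqrt n)$. When each null phenotype depends on $o(\sqrt{\log p})$ others, a thresholding procedure controls the false discovery rate (FDR) and false discovery proportion (FDP) as $p\to\infty$, with no moment condition and no relation between $n$ and $p$.

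**Keywords:** Cross-covariance, false discovery rate, permanent, permutation distribution, PheWAS, self-normalization.

## 1 Introduction

A phenome-wide association study (PheWAS) screens a few genetic markers against many diagnoses. Its error guarantees rest on the null distribution far in the tail, at probabilities as small as $1/p$. An approximation that is adequate for one test may fail there, and the FDR can then tend to one (Liu and Shao, 2014). The usual remedy is to assume moments and to limit the growth of $p$ with $n$.

### 1.1 Rare Alleles and Rare Diagnoses

Let $\mathbf Y\in\mathbb R^d$ be the markers and $X_1,\dots,X_p$ the phenotypes. Cai et al. (2019) test $\boldsymbol\sigma_i=\mathrm{Cov}(\mathbf Y,X_i)=0$ with a statistic $T_i$ that studentizes the sample covariance by a sandwich estimator. They prove FDR and FDP control when $p\le n^\beta$, moments of order exceeding $8\beta+4$ are bounded, and a correlation condition holds.

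The standardized moments of a rare binary variable are very large, and this matters at realistic sizes. Suppose that 62 of 1237 subjects carry an allele and 25 have an unrelated diagnosis. With probability 0.27 no carrier has the diagnosis. In that case $T_i=18.9$, a nominal $p$-value near $10^{-5}$. Pearson's normalization avoids this error but overstates an excess of carriers among the cases.

### 1.2 Normalization of a Cross-Covariance Column

A sample covariance has a feature that a sample mean lacks. Under independence its variance can be estimated in two ways, from the products or from the two margins. In the example the two estimators err in opposite directions. This suggests a question: *can they be combined so that the chi-squared tail is safe whatever the marginal distributions and the sample size?*

We show that exactly one convex combination works. Throughout, a phenotype is null when it is independent of $\mathbf Y$. This is the situation of Remark 2 in Cai et al. (2019), and it is narrower than zero covariance. Section 5 explains how to keep their guarantee for the wider null as well.

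### 1.3 Structure of the Paper

Section 2 defines the statistic and the procedure. Section 3 states the results and compares them with earlier work. Section 4 works out the example above, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Methodology

We observe $n$ independent copies $(\mathbf Y_k,X_{k1},\dots,X_{kp})$. Put
$$\hat{\mathbf Z}_{ki}=(\mathbf Y_k-\bar{\mathbf Y})(X_{ki}-\bar X_i),\qquad \hat{\boldsymbol\sigma}_i=n^{-1}\sum_k\hat{\mathbf Z}_{ki}.$$
Let $\hat s_i^2$ and $\hat\Sigma_Y$ be the sample variance of $X_i$ and the sample covariance of $\mathbf Y$, both with divisor $n$. For $w\in[0,1]$ define
$$\hat V_i(w)=\frac wn\sum_{k=1}^n\hat{\mathbf Z}_{ki}\hat{\mathbf Z}_{ki}'+(1-w)\hat s_i^2\hat\Sigma_Y,\qquad Q_i(w)=n\hat{\boldsymbol\sigma}_i'\hat V_i(w)^{-1}\hat{\boldsymbol\sigma}_i,\tag{2.1}$$
using the Moore–Penrose inverse when needed. Pearson's statistic is $Q_i(0)$. The statistic of Cai et al. (2019) is $T_i=Q_i(1)/\{1-Q_i(1)/n\}$. We propose
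$$Q_i=Q_i(1/3).$$

A heuristic explains the weight. Take two rare binary variables with $O$ co-occurrences observed and $E$ expected. Then $Q_i(w)\approx(O-E)^2/\{wO+(1-w)E\}$. This matches the Poisson deviance $2\{O\log(O/E)-O+E\}$ to third order only when $w=1/3$.

The definition extends to a block $\mathbf U\in\mathbb R^q$ of phenotypes. Use the products $(\mathbf U_k-\bar{\mathbf U})\otimes(\mathbf Y_k-\bar{\mathbf Y})$, and replace $\hat s_i^2\hat\Sigma_Y$ by $\hat\Sigma_U\otimes\hat\Sigma_Y$.

Write $G_m(t)=\mathbb P(\chi^2_m\ge t)$ and $G=G_d$. Following Cai et al. (2019), let
$$a_p=2\log p+(d-1)\log\log p,\qquad b_p=2\log p+(d-3)\log\log p.$$

**FDR control procedure.** Given $\alpha\in(0,1)$, let $N(t)=\sum_iI(Q_i\ge t)$ and
$$\hat t=\inf\big\{\log\log p\le t\le b_p:\ pG(t)\le\alpha\max\{N(t),1\}\big\},\tag{2.2}$$
with $\hat t=a_p$ if the set is empty. Reject the hypotheses with $Q_i\ge\hat t$.

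Apart from the statistic, (2.2) differs from their rule only in the lower limit $\log\log p$. For $d=2$ and $\alpha=0.1$, that limit has no effect unless $p>e^{100}$.

## 3 Theoretical Results

The dimensions $d$ and $q$ are fixed. Let $\mathcal H_0$ be the set of $i$ for which $X_i$ is independent of $\mathbf Y$. With $N_0(t)=\sum_{i\in\mathcal H_0}I(Q_i\ge t)$, put
$$\mathrm{FDP}=N_0(\hat t)/\max\{N(\hat t),1\},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

### 3.1 The Null Distribution

Fix arbitrary vectors $\mathbf U_1,\dots,\mathbf U_n\in\mathbb R^q$ and $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^d$, and let $m=dq$. For a uniform random permutation $\pi$, let $Q$ be the proposed statistic computed from the pairs $(\mathbf U_k,\mathbf Y_{\pi(k)})$.

**Theorem 3.1.** *There is a constant $C$, depending only on $d$ and $q$, such that for every $n$, every data set and every $t>0$,*
$$\mathbb P(Q\ge t)\le(1+Ct^{-1/8})\,G_m(t).$$

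For $i\in\mathcal H_0$, the values $X_{1i},\dots,X_{ni}$ are exchangeable given the markers. Hence, whatever the marginal distributions,
$$\mathbb P(Q_i\ge t\mid\mathbf Y_1,\dots,\mathbf Y_n)\le(1+Ct^{-1/8})\,G(t).\tag{3.1}$$

The next theorem says when the bound is attained. Let $\mathbf u_j$ and $\mathbf y_k$ be the data standardized to sample mean zero and identity sample covariance. Let $\kappa=(n^{-1}\sum_j\|\mathbf u_j\|^4)(n^{-1}\sum_k\|\mathbf y_k\|^4)$.

**Theorem 3.2.** *Consider a sequence of data sets with nonsingular sample covariances, and let $t\to\infty$. If $\kappa t^2/n\to0$, then $\mathbb P(Q\ge t)/G_m(t)\to1$. Conversely, if this ratio tends to one, then $t^2/n\to0$.*

For bounded $\kappa$ and $t\to\infty$, the calibration is thus asymptotically exact in the range $t=o(\sqrt n)$ and conservative beyond it.

### 3.2 FDR and FDP Control

We measure dependence as follows.

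**(D).** For each $i\in\mathcal H_0$, there are at most $D_p$ other indices $j\in\mathcal H_0$ for which $X_i$, $X_j$ and $\mathbf Y$ are not mutually independent.

The strength of the dependence and the behavior of the non-null phenotypes are unrestricted.

**Theorem 3.3.** *Let $p\to\infty$, with $n$ and the distribution of the data depending on $p$ in any way.*

*(i) Let $s_p\ge0$ be numbers with $\mathbb P\{N(\hat t)\ge s_p\}\to1$; the choice $s_p=0$ is always allowed. If (D) holds with $D_p=o(s_p+\sqrt{\log p})$, then for every $\epsilon>0$,*
$$\mathbb P(\mathrm{FDP}\le\alpha+\epsilon)\to1\qquad\text{and}\qquad\limsup\mathrm{FDR}\le\alpha.$$

*(ii) Under arbitrary dependence, the Benjamini–Yekutieli procedure at level $\alpha$, applied to the $p$-values $G(Q_i)$, has $\limsup\mathrm{FDR}\le\alpha$.*

The weight $1/3$ cannot be changed, even for bounded and independent data.

**Theorem 3.4.** *Let $w\in[0,1]$ with $w\ne1/3$. Let all markers and phenotypes be independent Bernoulli variables with a common fixed success probability outside $\{0,1/2,1\}$. There is $c>0$ such that, for $p=\lfloor e^{cn}\rfloor$ and $n\to\infty$, the procedure based on $Q_i(w)$ has $\mathrm{FDR}\to1$. The same holds for $T_i$. In particular, (3.1) fails for these statistics for every $C$.*

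This regime lies outside the assumptions of Cai et al. (2019), so it does not contradict their theorems.

### 3.3 Power Properties

Let $\mathbf Z_i=(\mathbf Y-\mathbb E\mathbf Y)(X_i-\mathbb EX_i)$ and $V_i=\frac13\mathbb E\mathbf Z_i\mathbf Z_i'+\frac23\mathrm{Var}(X_i)\mathrm{Cov}(\mathbf Y)$.

**Theorem 3.5.** *Let $0<\beta<1$ and $c>2(1-\beta)$. Let $\mathcal S$ be a set of at least $p^\beta$ indices with $\boldsymbol\sigma_i'V_i^{-1}\boldsymbol\sigma_i\ge c(\log p)/n$. Suppose that $\mathbf Y$ and the $X_i$, $i\in\mathcal S$, have nonsingular covariances and uniformly bounded standardized eighth moments. Then the fraction of $\mathcal S$ that is rejected tends to one in probability as $p\to\infty$.*

This is the signal condition of Cai et al. (2019), with $V_i$ in place of $\mathrm{Cov}(\mathbf Z_i)$. The two conditions coincide whenever these matrices agree to first order.

### 3.4 Relation with Existing Results

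For Hotelling's statistic, Liu and Shao (2013) proved relative accuracy of the chi-squared tail for $t=o(n^{1/3})$. Liu, Shao, Shi and Xu (2026) obtained this range under third moments, with sharp error bounds and shorter ranges under fewer moments. They also applied it to a paired version of the present testing problem. Their result covers the wider null of zero covariance, but it needs more than two moments and limits $\log p$ by a power of $n$. Theorem 3.3 needs neither.

Moderate deviation theorems for permutation sums also hold in ranges that depend on the data (Chen, Fang and Shao, 2013; Frolov, 2019). Under sign symmetry there are bounds with no range restriction. Pinelis (1994) bounded the tail of the self-normalized form of Hotelling's statistic by $2e^3/9$ times the chi-squared tail. In dimension one, Pinelis (2012) obtained a factor tending to one, as Efron (1969) had conjectured. Theorem 3.1 gives such a factor for permutation distributions, with no symmetry and with all means and covariances estimated from the data.

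Several ingredients of the proof are borrowed.

- The inequality $e^{a-a^2/6}\le1+a+a^2/3$, and the resulting weights $1/3$ and $2/3$ in exponential bounds for martingales, are due to Delyon (2009).
- Integration over the tilting parameter is the method of mixtures (de la Peña, Lai and Shao, 2009). Band-limited smoothing is standard in local limit theory.
- Han and Niles-Weed (2024) bounded the permanent of a positive semidefinite doubly stochastic matrix through its spectrum, using a complex Gaussian representation. Lemma 6.3 adapts that idea to nonsymmetric and complex matrices.

## 4 Numerical Results

Return to the example of Section 1.1. Given the margins, the number $O$ of carriers among the cases is hypergeometric with mean $E=1.2530$, and
$$Q_i(w)=\frac{(O-E)^2}{1.1662+0.8634\,w\,(O-E)}.$$
Table 1 follows by summing hypergeometric probabilities.

| Nominal level | $T_i$ | Pearson | $Q_i$ |
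|---|---|---|---|
| $10^{-2}$ | $0.27$ | $6.6\times10^{-3}$ | $1.0\times10^{-3}$ |
| $10^{-3}$ | $0.27$ | $6.6\times10^{-3}$ | $1.3\times10^{-4}$ |
| $10^{-4}$ | $0.27$ | $1.0\times10^{-3}$ | $1.2\times10^{-6}$ |

Table 1: Conditional null rejection probabilities with $\chi_1^2$ critical values.

Only $Q_i$ respects all three levels. It is conservative here, where $\kappa t^2/n$ is large.

## 5 Discussion

An exact permutation test is valid under the same null hypothesis. However, resolving $p$-values of size $\alpha/p$ by simulation takes on the order of $p/\alpha$ permutations. PheWAS therefore often rely on saddlepoint approximations (Dey et al., 2017). Theorem 3.1 shows that the closed form $G(Q_i)$ dominates the exact permutation $p$-value of $Q_i$, up to a factor that tends to one in the tail.

A phenotype may be uncorrelated with $\mathbf Y$ without being independent of it, and $Q_i$ need not be calibrated in that case. To cover both null hypotheses, one can threshold $\min(T_i,Q_i)$. Our FDP guarantee and that of Cai et al. (2019) use only upper bounds on the number of null exceedances. Each therefore carries over to the minimum under its own assumptions.

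Three limitations remain. We have not computed $C$ or optimized the exponent $1/8$, so Theorem 3.3 is asymptotic in $p$. The dimension $d$ is fixed. Finally, (D) requires most null pairs to be independent, whereas Cai et al. (2019) allow many weak correlations.

## 6 Proofs

### 6.1 Proof of Theorems 3.1 and 3.2

The statistic is invariant under invertible affine maps of either sample. If a sample covariance is singular, $Q$ is the statistic of lower-dimensional data, whose chi-squared tail is smaller. We may therefore work with the standardized data.

Put $\zeta_{jk}=n^{-1/2}\mathbf u_j\otimes\mathbf y_k$ and $\zeta_j=\zeta_{j\pi(j)}$. For an $n\times n$ array $B$, write $\langle B\rangle=n^{-1}\sum_{j,k}B_{jk}$. Functions act on arrays entrywise. The array $\zeta$ has zero row and column sums, and $\langle\zeta\zeta'\rangle=\mathbf I_m$. The normalizing matrix is $V=\frac23\mathbf I_m+\frac13\sum_j\zeta_j\zeta_j'$. With $\psi(a)=a-a^2/6$,
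$$Q/2=\max_{\theta\in\mathbb R^m}\Big\{\sum_j\psi(\theta'\zeta_j)-\|\theta\|^2/3\Big\}.$$

Let $\psi_\theta^+(\zeta)$ equal $\psi(\theta'\zeta)$ if $\|\zeta\|\le1$, and $3/2=\max\psi$ otherwise. Define
$$\Lambda_\theta=\sum_j\psi^+_\theta(\zeta_j)-\|\theta\|^2/3,\qquad Q^+=2\max_\theta\Lambda_\theta\ \ge Q.$$
The function $\Lambda_\theta$ is quadratic in $\theta$ with Hessian $-\tilde V$, where
$$\tilde V=\tfrac23\mathbf I_m+\tfrac13\sum_j\zeta_j\zeta_j'I(\|\zeta_j\|\le1).$$

We also need a weight. Fix a symmetric $m\times m$ matrix $H$ and $\iota\in\{0,1\}$. Let $\tau(\zeta)=\exp(\zeta'H\zeta)$ if $\|\zeta\|\le1$, and $\tau(\zeta)=\iota$ otherwise. Put $W=e^{-\mathrm{tr}H}\prod_j\tau(\zeta_j)$. Constants $c,C$ below depend only on $d$, $q$ and $H$.

For $\theta\in\mathbb R^m$ let $r=\|\theta\|$ and $a_{jk}=\theta'\zeta_{jk}$, so that $\langle a^2\rangle=r^2$. With $\phi(a)=\min(a^2,a^4)$, set
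$$\Delta(\theta)=\langle\phi(a)\rangle,\qquad\gamma(\theta)=\langle a^3I(|a|\le1)\rangle,\qquad\varepsilon=\langle\phi(\|\zeta\|)\rangle.$$
Note that $\phi(a)\ge a^4/(1+a^2)$, which is convex in $a^2$. The Cauchy–Schwarz and Jensen inequalities give
$$|\gamma|\le r\sqrt\Delta,\qquad\Delta\ge\frac{r^4}{n+r^2},\qquad\frac{m^2}{n+m}\le\varepsilon\le m.\tag{6.1}$$
Define entire functions $M(\theta,\cdot)$ and $g_\theta$ by
$$M(\theta,z)=\mathbb E\big(We^{z\Lambda_\theta}\big)=g_\theta(z)\exp\Big\{\frac{(z^2-z)r^2}2+\frac{z^2(z-1)\gamma}6\Big\}.\tag{6.2}$$

**Lemma 6.1.** *There is $\rho_0\in(0,1/2]$ such that the following hold for all $\theta$.*

*(i) For real $z$ with $|z-1|\le\rho_0$, we have $0\le g_\theta(z)\le\exp(-c\Delta+C\varepsilon^{1/5})$.*

*(ii) If $1/2\le\mathrm{Re}\,z\le3/2$ and $|z|(1+r)\le c\sqrt n$, then $|g_\theta(z)|\le\exp\{C|z|^4(1+\Delta)\}$.*

*(iii) $g_\theta(1)\to1$ uniformly as $\Delta+\varepsilon\to0$.*

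Let $x=\sqrt t$. We may assume that $x$ is large, since bounded $t$ is covered by the choice of $C$ in Theorem 3.1. Call a real function $h$, depending on $x$, *admissible* if:

- $h(u)=\int\hat h(\omega)e^{\mathrm i\omega u}d\omega$ with $\hat h$ supported in $[-\sqrt x,\sqrt x]$;
- $|h(u)|\le C_N(1+|u|)^{-N}$ for every $N$, uniformly in $x$;
- $\int h=1+O(x^{-1/4})$.

Let $\xi=(Q^+-t)/2$. Write $d\nu$ for the uniform probability on the unit sphere of $\mathbb R^m$, and $\Phi'$ for the standard normal density.

**Lemma 6.2.** *Let $\mathcal L=\{\nu:\Delta(x\nu)\le K_0\log x\}$, where $K_0$ is a sufficiently large constant. For admissible $h$, uniformly in $n$ and the data,*
$$\frac{\mathbb E\{W(\det\tilde V)^{-1/2}e^\xi h(\xi)\}}{G_m(t)}=\int_{\mathcal L}\int_{|s|\le x^{1/4}}g_{(x+s)\nu}(1)\,\Phi'\Big(s+\frac{\gamma(x\nu)}{6x}\Big)\,ds\,d\nu+O(x^{-1/4}).\tag{6.3}$$

We deduce the two theorems first and then prove the lemmas.

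*Smoothing.* We construct admissible functions $h^-\le h_0\le h^+$, where $h_0(u)=e^{-u}I(u\ge0)$. Fix a Schwartz probability density $\varrho$ whose Fourier transform is supported in $[-1,1]$. Let $\varrho_x(u)=\sqrt x\varrho(\sqrt xu)$ and $\eta=x^{-1/4}$. For $f\ge0$ put
$$\bar f(u)=\sup_{|v|\le\eta}f(u+v),\qquad\mathcal Mf=(\varrho_x*\bar f)\Big/\int_{-\eta}^\eta\varrho_x.$$
Then $\mathcal Mf\ge f$ and $\int\mathcal Mf\le\{1+O(\eta)\}\{\int f+2\eta\,\mathrm{TV}(f)\}$, where TV denotes total variation. Hence $h^+=\mathcal Mh_0$ and $h^-=h^+-\mathcal M(h^+-h_0)$ have the required properties.

*Upper bound.* Take $H=\mathbf I_m/6$ and $\iota=1$. Then
$$W=\exp\{\mathrm{tr}(\tilde V-\mathbf I_m)/2\}\ge(\det\tilde V)^{1/2}.$$
Also $e^\xi h^+(\xi)\ge I(Q^+\ge t)$. So $\mathbb P(Q\ge t)/G_m(t)$ is at most the right side of (6.3).

If $\varepsilon\le x^{-3/2}$, Lemma 6.1(i) and (6.1) bound that right side by
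$$\exp\{-ct^2/(n+t)\}+Cx^{-1/4}.\tag{6.4}$$

Now let $\varepsilon>x^{-3/2}$, and put $\delta=x^{-1/10}$. For $\nu\in\mathcal L$ and large $x$,
$$\langle\phi(\nu'\zeta)\rangle\le x^{-2}\Delta(x\nu)<\delta^4\varepsilon/2.$$
Since $\phi(\nu'\zeta)\ge\delta^4\phi(\|\zeta\|)$ whenever $|\nu'\zeta|\ge\delta\|\zeta\|$, it follows that
$$\big\langle\phi(\|\zeta\|)\,I(|\nu'\zeta|<\delta\|\zeta\|)\big\rangle>\varepsilon/2.$$
The average of the left side over the sphere is at most $C\delta\varepsilon$. By Markov's inequality, $\mathcal L$ has measure at most $C\delta$. As $g_\theta(1)\le C$, the right side of (6.3) is $O(x^{-1/10})$, which is below one for large $x$.

The two cases prove Theorem 3.1. They also prove the converse in Theorem 3.2, because (6.4) can tend to one only if $t^2/(n+t)\to0$.

*Lower bound.* Suppose $\kappa t^2/n\to0$. We have $\Delta(\theta)\le r^4\kappa/n$ and $\varepsilon\le\kappa/n$. By (6.1) and Lemma 6.1(iii), the right side of (6.3) tends to one for every fixed $H$.

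Take $\iota=0$, and let $\mathcal E$ be the event that $\|\zeta_j\|\le1$ for all $j$. On $\mathcal E$ we have $Q^+=Q$ and $\tilde V=V$. Define the measure
$$d\mu=G_m(t)^{-1}(\det V)^{-1/2}I(\mathcal E,\,Q\ge t)\,d\mathbb P.$$
Applying (6.3) to $h^+$ and $h^-$ gives
$$\int\exp[3\,\mathrm{tr}\{H(V-\mathbf I_m)\}]\,d\mu\to1\qquad\text{for every }H.$$
The case $H=0$ shows that the mass of $\mu$ tends to one. Combining $H$ and $-H$ gives $\int(\cosh[3\,\mathrm{tr}\{H(V-\mathbf I_m)\}]-1)\,d\mu\to0$. Thus $V\to\mathbf I_m$ in $\mu$-measure, and
$$\mathbb P(Q\ge t)/G_m(t)\ge\int(\det V)^{1/2}d\mu\ge1-o(1).$$
With Theorem 3.1, this proves Theorem 3.2. ∎

**Proof of Lemma 6.2.** For $\mathrm{Re}\,z>0$, the Gaussian integral gives
$$\int e^{z\Lambda_\theta}d\theta=(2\pi/z)^{m/2}(\det\tilde V)^{-1/2}e^{zQ^+/2}.$$
Put $f(\omega)=(1+\mathrm i\omega)^{m/2}\hat h(\omega)$ and $K(u)=\int f(\omega)e^{\mathrm i\omega u}d\omega$. Taking $z=1+\mathrm i\omega$ and integrating against $\hat h$, we obtain
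$$\mathbb E\{W(\det\tilde V)^{-1/2}e^\xi h(\xi)\}=(2\pi)^{-m/2}e^{-t/2}\int\mathcal I(\theta)\,d\theta,\tag{6.5}$$
where
$$\mathcal I(\theta)=\int f(\omega)e^{-\mathrm i\omega t/2}M(\theta,1+\mathrm i\omega)\,d\omega=\mathbb E\{We^{\Lambda_\theta}K(\Lambda_\theta-t/2)\}.$$
Every derivative of $\hat h$ is bounded uniformly in $x$, so $|K(u)|\le C_Nx^m(1+|u|)^{-N}$. Write $\theta=r\nu$ and consider three regions.

*Region 1: $|r-x|>x^{1/4}$.* Apply Lemma 6.1(i) at $z=1\pm\rho_0/(1+r)$. By (6.1), the term containing $\gamma$ in (6.2) is at most $C\sqrt\Delta$, and it is absorbed by $-c\Delta$. Therefore
$$\mathbb E\Big[We^{\Lambda_\theta}\exp\Big\{\frac{\rho_0|\Lambda_\theta-r^2/2|}{1+r}\Big\}\Big]\le C.$$
Since $|r-x|\le|r^2-t|/(1+r)$, we also have
$$1+|r-x|\le(1+2|\Lambda_\theta-t/2|)\Big(1+\frac{2|\Lambda_\theta-r^2/2|}{1+r}\Big).$$
These bounds give $|\mathcal I(\theta)|\le C_Nx^m(1+|r-x|)^{-N}$. For large $N$, this region contributes $O(x^{-2})$ to $\int\mathcal I$.

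*Region 2: $|r-x|\le x^{1/4}$ and $\nu\notin\mathcal L$.* In this shell, $\Delta(r\nu)$ and $\Delta(x\nu)$ are within a factor 16 of each other. So $|\mathcal I(\theta)|\le Cx^mg_\theta(1)\le Cx^{m-cK_0/16}$. For large $K_0$ the contribution is again $O(x^{-2})$.

*Region 3: $|r-x|\le x^{1/4}$ and $\nu\in\mathcal L$.* Here $\Delta\le C\log x$. By (6.1), $|\gamma|\le Cx\sqrt{\log x}$ and $n\ge cx^4/\log x$. Hence Lemma 6.1(ii) applies throughout its strip for $|z|\le2\sqrt x$. With $\mu_\theta=(r^2-t)/2+\gamma/6$,
$$e^{-\mathrm i\omega t/2}M(\theta,1+\mathrm i\omega)=g_\theta(1+\mathrm i\omega)\exp\Big(\mathrm i\omega\mu_\theta-\frac{\omega^2r^2}2-\frac{\omega^2\gamma}3-\frac{\mathrm i\omega^3\gamma}6\Big).\tag{6.6}$$
For $1/\log x\le|\omega|\le\sqrt x$, the modulus of (6.6) is at most $\exp(-\omega^2x^2/4+C\log x)\le e^{-x}$.

For smaller $\omega$ we need a sharper bound on $g_\theta$. We have $|g_\theta|\le x^C$ on the disc $|z-1|\le\rho_0$, and $|g_\theta|\le C$ on its real diameter. In either half-disc, the harmonic measure of the semicircle seen from $z$ is at most $C|z-1|$. Since $\log|g_\theta|$ is subharmonic,
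$$\log|g_\theta(z)|\le C+C|z-1|\log x.$$
So $g_\theta$ is bounded on $|z-1|\le2/\log x$. Cauchy's estimate gives
$$|g_\theta(1+\mathrm i\omega)-g_\theta(1)|\le C|\omega|\log x\qquad\text{for }|\omega|\le1/\log x.$$

In this range, the integrand of $\mathcal I(\theta)$ differs from $f(0)g_\theta(1)e^{\mathrm i\omega\mu_\theta-\omega^2r^2/2}$ by at most $C(|\omega|\log x+\omega^2|\gamma|)e^{-\omega^2r^2/4}$. As $2\pi f(0)=\int h$,
$$\mathcal I(\theta)=r^{-1}g_\theta(1)\,\Phi'(\mu_\theta/r)\int h+O(x^{-2}\log x).\tag{6.7}$$

Let $s=r-x$. The truncations in $\gamma(r\nu)$ and $\gamma(x\nu)$ differ only on entries with $1/2\le|x\nu'\zeta|\le2$. Consequently
$$|\gamma(r\nu)-\gamma(x\nu)|\le C|s|\,|\gamma(x\nu)|/x+C\Delta(x\nu)\le Cx^{1/4}\log x,$$
and $\mu_\theta/r=s+\gamma(x\nu)/(6x)+O(x^{-1/2})$. Insert this in (6.7) and integrate (6.5) in polar coordinates. The sphere has area $2\pi^{m/2}/\Gamma(m/2)$, and
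$$G_m(t)=\frac{2^{1-m/2}}{\Gamma(m/2)}\,x^{m-2}e^{-t/2}\{1+O(x^{-2})\}.$$
This yields (6.3). ∎

Lemma 6.1 rests on bounds for permanents. Let $J$ be the $n\times n$ matrix of ones. Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. We use repeatedly that $\|B\|_*\le\sqrt{\mathrm{rank}B}\,\|B\|_F$. Define
$$\Pi(B)=e^{-\langle B\rangle}\,\mathrm{per}(J+B)/n!.$$

**Lemma 6.3.** *(i) If the entries of $J+B$ lie in $[1/L,L]$ for some $L\ge1$, then $\Pi(B)\le\exp(L^7\|B\|_*/n)$.*

*(ii) Let $B$ and $B_0$ be complex matrices, where $B_0$ has zero row and column sums. Put $\delta=(\|B-B_0\|_F^2+\|B\|_*)/n$. If $\|B\|_F\le n/8$, then $|\Pi(B)|\le e^{2\delta}$. If $\delta\le1/16$, then $|\Pi(B)-1|\le C\sqrt\delta$.*

**Proof of Lemma 6.1.** Let $1/2\le\mathrm{Re}\,z\le3/2$ and
$$R(z,a)=e^{z\psi(a)}-1-za-\Big(\frac{z^2}2-\frac z6\Big)a^2-\frac{z^2(z-1)}6a^3I(|a|\le1).$$
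Use Taylor's theorem for $|a|\le1$ and the bound $\psi\le3/2$ for $|a|>1$. This gives
$$|R|\le C|z|^4\phi(a),\quad|e^{z\psi(a)}-1-za|^2\le C|z|^4\phi(a),\quad|e^{z\psi(a)}-1|\le C|z|\min(|a|,1).\tag{6.8}$$

Define arrays $B$ and $\Xi$ by $J+B=\tau(\zeta)e^{z\psi_\theta^+(\zeta)}=e^{z\psi(a)}+\Xi$. Entrywise, $|\Xi|^2\le C\phi(\|\zeta\|)$ and
$$|\Xi-\zeta'H\zeta|\le C\phi(\|\zeta\|)+C|z|\min(\|\zeta\|^2,1)\min(|a|,1).$$
Hölder's inequality with exponents $2,4,4$ then gives
$$\|\Xi\|_F^2\le Cn\varepsilon,\qquad|\langle\Xi\rangle-\mathrm{tr}H|\le C\varepsilon+C|z|(\varepsilon\Delta)^{1/4}.\tag{6.9}$$
Since $M(\theta,z)=e^{-\mathrm{tr}H-zr^2/3}\,\mathrm{per}(J+B)/n!$, definition (6.2) becomes
$$g_\theta(z)=\Pi(B)\exp\{\langle R(z,a)\rangle+\langle\Xi\rangle-\mathrm{tr}H\}.\tag{6.10}$$

*Parts (ii) and (iii).* Take $B_0=za$ and put $\lambda=r/\sqrt n$. The array $a$ has rank at most $m$. By (6.8) and (6.9),
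$$\frac{\|B\|_F^2}n\le C(|z|^2r^2+\varepsilon),\quad\frac{\|B-B_0\|_F^2}n\le C(|z|^4\Delta+\varepsilon),\quad\frac{\|B\|_*}n\le C|z|\lambda+\frac{\|B-B_0\|_F}{\sqrt n}.$$
Both parts follow from Lemma 6.3(ii) and (6.10). For (iii), note that $\Delta\to0$ forces $\lambda\to0$ by (6.1).

*Part (i).* For real $z$, $M(\theta,z)$ is nonnegative and increases with $\iota$, so we may take $\iota=1$. The derivative of $\log(1+a+a^2/3)-\psi(a)$ is $a^3/\{9(1+a+a^2/3)\}$. Hence $R(1,a)<0$ for $a\ne0$. Also $R(1,a)\sim-a^4/36$ at zero and $R(1,a)\sim-a^2/3$ at infinity. Therefore $R(1,a)\le-4c_0\phi(a)$ for some $c_0>0$.

By (6.8) and Cauchy's estimate in $z$, we can choose $\rho_0$ so that $R(z,a)\le-3c_0\phi(a)$ for real $z$ with $|z-1|\le\rho_0$.

Let $F(a)=e^{z\psi(a)}+c_0\min(a^4,1)$ and $B^+=F(a)-J+\Xi$. The entries of $J+B^+$ dominate those of $J+B$ and lie between two positive constants. Lemma 6.3(i), (6.9) and (6.10) give
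$$\log g_\theta(z)\le-2c_0\Delta+C\|F(a)-J\|_*/n+C\sqrt\varepsilon+C(\varepsilon\Delta)^{1/4}.\tag{6.11}$$

We claim that
$$\|F(a)-J\|_*/n\le C\lambda+C\sqrt\Delta\,(\lambda^{1/3}+n^{-1/2}).\tag{6.12}$$
The linear part $za$ contributes $C\lambda$. The remainder $F(a)-J-za$ has Frobenius norm at most $C\sqrt{n\Delta}$, which settles the case $\lambda\ge1$.

For $0<\lambda<1$, call a row large if $\|\mathbf u_j\|>\lambda^{-1/3}$, and a column large if $\|\mathbf y_k\|>\lambda^{-1/3}$. There are at most $Cn\lambda^{2/3}$ of them. The part of the remainder supported on them has at most that rank, so its nuclear norm is at most $Cn\lambda^{1/3}\sqrt\Delta$.

On the remaining submatrix $|a|\le\lambda^{1/3}$, and the remainder equals $(z^2/2-z/6)a^2+O(\lambda^{1/3}a^2)$. The first term has rank at most $m^2$, hence nuclear norm at most $C\sqrt{n\Delta}$. The second has nuclear norm at most $Cn\lambda^{1/3}\sqrt\Delta$. This proves (6.12).

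By (6.1), $\lambda\le C(\Delta/n)^{1/4}+C(\Delta/n)^{1/2}$. Young's inequality therefore bounds the right side of (6.12) by $\eta\Delta+C_\eta n^{-1/5}$, for any $\eta>0$. Likewise $(\varepsilon\Delta)^{1/4}\le\eta\Delta+C_\eta\varepsilon^{1/3}$. Since $c/n\le\varepsilon\le m$, taking $\eta$ small in (6.11) proves (i). ∎

**Proof of Lemma 6.3.** Let $A$ be a complex matrix, and let $s_1\ge s_2\ge\cdots$ be the singular values of $A/n$. Factor $A=A_1A_2^*$ with $A_1^*A_1=A_2^*A_2=n\,\mathrm{diag}(s_l)$. For a standard complex Gaussian vector $\mathbf z$, Wick's formula gives
$$\mathrm{per}A=\mathbb E\prod_j(A_1\mathbf z)_j\prod_k\overline{(A_2\mathbf z)_k}.$$
By the inequality of arithmetic and geometric means, each product has modulus at most $(\sum_ls_l|z_l|^2)^{n/2}$. The $|z_l|^2$ are independent unit exponentials. So, when $s_2<s_1$,
$$\frac{|\mathrm{per}A|}{n!}\le\sum_{k_1+\dots+k_n=n}\ \prod_ls_l^{k_l}\le s_1^n\prod_{l\ge2}\Big(1-\frac{s_l}{s_1}\Big)^{-1}\le s_1^n\exp\Big(\frac{\sum_{l\ge2}s_l}{s_1-s_2}\Big).\tag{6.13}$$

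(i) By the theorem of Sinkhorn (1964), a matrix with positive entries can be scaled to be doubly stochastic. Thus $(J+B)_{jk}=\alpha_jP_{jk}\beta_k$, where $\alpha_j,\beta_k>0$ and every row and column of $P$ has mean one. Normalize so that $n^{-1}\sum_k\beta_k^{-1}=1$. Then, in turn, $\alpha_j\in[L^{-1},L]$, $\beta_k\in[L^{-2},L^2]$ and $P_{jk}\ge L^{-4}$.

So $P/n$ has $s_1=1$ and $s_2\le1-L^{-4}$. It differs from a rank-one matrix by a matrix of nuclear norm at most $L^3\|B\|_*/n$, and this bounds $\sum_{l\ge2}s_l$. Finally,
$$\sum_j\log\alpha_j+\sum_k\log\beta_k=\frac1n\sum_{j,k}P_{jk}\log(\alpha_j\beta_k)\le\frac1n\sum_{j,k}P_{jk}(\alpha_j\beta_k-1)=\langle B\rangle.$$
Applying (6.13) to $P$ proves (i).

(ii) Let $v=\|B-B_0\|_F/n$ and $b=\langle B\rangle/n$, so that $|b|\le\min(v,1/8)$. Decompose $(J+B)/n$ along the constant vector and its orthogonal complement. The corner entry is $1+b$. The off-diagonal blocks have norm at most $v$, and the last block has norm at most $1/8$. Therefore
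$$7/8\le s_1\le|1+b|+\tfrac43v^2\le1+\mathrm{Re}\,b+2v^2.$$
Also $s_2\le1/8$ and $\sum_{l\ge2}s_l\le\|B\|_*/n$. Now (6.13) gives $|\Pi(B)|\le e^{2\delta}$.

If $\delta\le1/16$, then $\|B\|_F\le\|B\|_*\le n/16$. The entire function $\Pi(sB)=1+\sum_{l\ge1}c_ls^l$ is thus bounded by $e^{8\delta}$ on $|s|=2$. Parseval's identity gives $\sum_{l\ge1}4^l|c_l|^2\le e^{16\delta}-1$. By Cauchy–Schwarz, $|\Pi(B)-1|\le C\sqrt\delta$. ∎

### 6.2 Proof of Theorem 3.3

(i) We have $pG(a_p)\asymp(\log p)^{-1/2}$ and $pG(b_p)\asymp(\log p)^{1/2}$. By (3.1), $\mathbb P\{N_0(a_p)>0\}\to0$. This handles the case in which the set in (2.2) is empty.

Fix $\eta\in(0,1)$. For $l\ge0$ define
$$\mu_l=(1+\eta)^l\max\{pG(b_p),\alpha s_p\},\qquad t_l=\min\{t\ge\log\log p:\ pG(t)\le\mu_l\}.$$
Condition on the markers. For large $p$, (3.1) shows that $N_0(t_l)$ has mean at most $(1+\eta)\mu_l$. By (D), its variance is at most $2(D_p+1)\mu_l$. Chebyshev's inequality gives
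$$\mathbb P\{N_0(t_l)>(1+2\eta)\mu_l\text{ for some }l\}\le\sum_l\frac{2(D_p+1)}{\eta^2\mu_l}\to0.$$

For $t\in[\log\log p,b_p]$, take the least $l$ with $pG(t)\le\mu_l$. Then $t\ge t_l$. So, with probability tending to one, all such $t$ satisfy
$$N_0(t)\le(1+2\eta)(1+\eta)\max\{pG(t),\alpha s_p\}.$$
When the set in (2.2) is nonempty, continuity of $G$ and monotonicity of $N$ give $pG(\hat t)\le\alpha\max\{N(\hat t),1\}$. Together with $N(\hat t)\ge s_p$, this yields $\mathrm{FDP}\le\alpha(1+2\eta)(1+\eta)$. Since $\eta$ is arbitrary and $\mathrm{FDP}\le1$, both claims follow.

(ii) Let $u_0=\alpha/\sum_{k\le p}k^{-1}$, which tends to zero. By (3.1), there are $\delta_p\to0$ such that $\mathbb P\{G(Q_i)\le u\}\le(1+\delta_p)u$ for all $u\le u_0$ and $i\in\mathcal H_0$.

Put $P_i=(1+\delta_p)G(Q_i)$ if $G(Q_i)\le u_0$, and $P_i=1$ otherwise. These are valid $p$-values. The stated procedure coincides with the Benjamini–Yekutieli procedure at level $(1+\delta_p)\alpha$ applied to the $P_i$. That procedure has FDR at most its level under any dependence (Benjamini and Yekutieli, 2001, Theorem 1.3). ∎

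### 6.3 Proof of Theorems 3.4 and 3.5

For Theorem 3.4, let $u$ and $y$ be independent standardized copies of the Bernoulli variable, with joint law $P_0$. Their skewness $s=\mathbb Eu^3$ is nonzero. For small $|\rho|$, let $P_\rho$ have density $1+\rho uy$ with respect to $P_0$. It has the same margins as $P_0$, and under it $\mathbb E(uy)=\rho$ and $\mathbb E(u^2y^2)=1+\rho s^2$. Its Kullback–Leibler divergence from $P_0$ is
$$A_1=\rho^2/2-s^2\rho^3/6+O(\rho^4).$$
At the empirical law $P_\rho$, the one-marker statistic with weight $w$ equals $2nA_2$, where $A_2=\rho^2/\{2(1+w\rho s^2)\}$. Thus
$$A_2-A_1=(1-3w)s^2\rho^3/6+O(\rho^4).$$
Choose $\rho$ so that this is positive, and choose $c\in(A_1,A_2)$.

Fix a neighborhood of $P_\rho$ on which the one-marker statistic exceeds $n(c+A_2)$. With probability tending to one, the frequency of the first marker is within $n^{-1/4}$ of its mean. Condition on such markers, and apply Stirling's formula to the binomial counts of $X_i$ among carriers and noncarriers. The empirical law then falls in the neighborhood with probability at least $e^{-n\{A_1+o(1)\}}$.

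These events are conditionally independent over $i$, and $c>A_1$. So one of them occurs with probability tending to one. Adding markers cannot decrease $Q_i(w)$, and $T_i\ge Q_i(1)$. Since $n(c+A_2)>a_p\ge\hat t$ for large $n$, some hypothesis is rejected. All hypotheses are null, so $\mathrm{FDR}\to1$. A bound of the form (3.1) would instead make the probability of any exceedance of $a_p$ tend to zero. ∎

For Theorem 3.5, standardize $\mathbf Y$ and the $X_i$, $i\in\mathcal S$. Then $\frac23\mathbf I_d\preceq V_i\preceq C\mathbf I_d$ and $\|\boldsymbol\sigma_i\|\le1$, so the signal condition forces $n\to\infty$. By Chebyshev's inequality, $\sqrt n(\hat{\boldsymbol\sigma}_i-\boldsymbol\sigma_i)$ and $\sqrt n\{\hat V_i(1/3)-V_i\}$ are bounded in probability, with bounds that do not depend on $i\in\mathcal S$.

Choose $c'$ with $2(1-\beta)<c'<\min(c,2)$, and put $t_0=c'\log p$. Then $\min_{i\in\mathcal S}\mathbb P(Q_i\ge t_0)\to1$. By Markov's inequality, the fraction of $\mathcal S$ with $Q_i\ge t_0$ tends to one in probability. In particular, $N(t_0)\ge p^\beta/2$ with probability tending to one. Since $pG(t_0)=o(p^\beta)$, the point $t_0$ then belongs to the set in (2.2), and $\hat t\le t_0$. ∎
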